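\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\def\E{\mathbb{E}} \def\Q{\mathbb{Q}} \def\one{\mathbf{1}}
\def\cA{\mathcal{A}} \def\cC{\mathcal{C}} \def\cD{\mathcal{D}} \def\cG{\mathcal{G}}
\def\cH{\mathcal{H}} \def\cK{\mathcal{K}} \def\cO{\mathcal{O}} \def\cP{\mathcal{P}}
\def\a{\alpha} \def\g{\gamma} \def\d{\delta} \def\e{\varepsilon} \def\k{\kappa}
\def\l{\lambda} \def\th{\theta} \def\z{\zeta} \def\f{\varphi} \def\om{\omega}
\def\les{\leqslant} \def\ges{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf The Exact Price of Time-Consistency in Coalition Portfolio Selection with Recursive Utility}
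\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
A coalition of $N$ Epstein--Zin investors with different discount rates cannot commit to a plan, and follows its time-consistent equilibrium strategy. We show that this strategy is never Pareto optimal, and we determine exactly how inefficient it can be. Efficiency is the least fraction of the coalition's wealth with which a committed plan could leave every member as well off. For distinct discount rates and risk aversion $\g$, its infimum over all horizons and all incomplete, constrained Brownian markets with bounded coefficients is
$$
\Big({1-N(1-\g)\over\g}\Big)_+^{\g/(1-\g)},
$$
unless $\g$ lies strictly between $1$ and the reciprocal of the EIS. In that case the infimum is zero, already for two agents. Thus the EIS decides whether the formula applies, but does not enter it. For CRRA utility, the same constant is the sharp ratio between the equilibrium and the pre-committed optimum, measured in wealth.

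\medskip

\noindent{\bf Keywords.} Coalition, recursive utility, time-inconsistency, Pareto efficiency, worst-case welfare loss, incomplete market, quadratic BSDE.

\medskip

\noindent{\bf AMS subject classifications.} 91G10, 91B15, 93E20, 60H10.

\section{Introduction}

A group that pools its wealth has a good reason to maximize the sum of its members' utilities: every maximizer is Pareto optimal. When the members discount at different rates, however, the group will later want to revise its plan (see Jackson and Yariv \cite{JY}). Following Strotz \cite{Strotz}, one then replaces the optimum by an equilibrium among the group's successive incarnations.

\medskip

Wang and Zhou \cite{WZ} carried this out for investors with the recursive utility of Epstein and Zin \cite{EZ} and Duffie and Epstein \cite{DE}, which separates the risk aversion $\g$ from the elasticity of intertemporal substitution (EIS, for short) $(1-\a)^{-1}$. In a Black--Scholes market, they constructed an \emph{equilibrium Pareto investment-consumption strategy} (EPICS, for short). Its definition is local in time, and leaves open how much Pareto efficiency survives. For a single time-inconsistent agent, welfare questions of this kind are ambiguous, since the selves disagree. For a coalition they are well posed, since each member is time-consistent.

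\medskip

This paper answers the question. We use Debreu's coefficient of resource utilization \cite{Debreu}: the efficiency $\cD\les1$ is the least fraction of the initial wealth with which some strategy gives all the members their equilibrium utilities. For distinct discount rates and $N\ges 2$, the results are as follows.

\medskip

(i) The EPICS exists in every Brownian market with bounded random coefficients and convex constraints, for all $\g\ne1$ and $\a\ne0$. It is never Pareto optimal.

\medskip

(ii) The worst-case efficiency over all markets and horizons is given by Table 1. This is the main result.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|}
\hline
Preferences & $\inf\cD$\\ \hline
$\g$ strictly between $1$ and $1-\a$ & $0$\\ \hline
$\g\les1-1/N$ & $0$\\ \hline
All other cases & $\big({1-N(1-\g)\over\g}\big)^{\g/(1-\g)}>0$\\ \hline
\end{tabular}

\medskip
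Table 1: Worst-case efficiency of the equilibrium strategy
\end{center}

\noindent
For instance, two investors with $\g=2$ and EIS at least $1/2$ never waste more than $5/9$ of their wealth, and $5/9$ cannot be improved.

\medskip

(iii) The loss against the pre-committed optimum of the coalition's own objective is uniformly bounded in exactly the same cases. For CRRA utility, its sharp constant is again that of Table 1.

\medskip

(iv) If $1-\a<\g<1$, almost all the wealth can be wasted even in the constant-coefficient model of \cite{WZ}.

\medskip

The lower bound comes from an explicit supersolution of a one-agent equation, which controls the distortions in consumption and in hedging together. The upper bound comes from the fact that, in suitable coordinates, the outcomes generated by varying the market form a convex cone.

\subsection{Literature review on equilibrium strategies}

Continuous-time equilibria were developed by Ekeland and Pirvu \cite{EP}, Yong \cite{Yong}, and Bj\"ork, Khapko, and Murgoci \cite{BKM}, among others. Wang, Yong, and Zhou \cite{WYZ} treat forward-backward systems. L\"u, Ma, and Wang \cite{LMW} recently proved global well-posedness for additive costs with controlled diffusion. These works concern the existence and characterization of equilibria, and do not bound their welfare loss. Some structure is needed for such a bound: in an example of Zhang \cite{Zhang}, a single strategy strictly outperforms the equilibrium at every time. For Pareto optima with recursive utility under commitment, see \cite{DGS,DUW}.

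\subsection{Literature review on welfare losses}

Millner and Heal \cite{MH} showed that successive utilitarian committees with additive utility consume inefficiently. Kleinberg, Oren, and Raghavan \cite{KOR} obtained worst-case bounds for one sophisticated quasi-hyperbolic agent on a graph. There the cost ratio is at most the bias parameter, while the reward ratio can be exponentially small. Our search for a bound that is independent of the environment follows Roughgarden's work on the price of anarchy \cite{Rough}.

\medskip

The closest results are those of Harris and Laibson \cite{HL} and Maxted \cite{Maxted}. They consider one CRRA consumer whose discount function drops instantly by a fixed factor, and identify the consumer's value with that of a time-consistent consumer with rescaled utility. For the factor $1/N$, their rescaling, converted to wealth and divided by $N$, is the constant in Table 1, and their parameter restriction is $\g>1-1/N$. So the number is known as the outcome of one limiting model. We prove that it is the extremal value over all markets and horizons, for each fixed profile of distinct discount rates, and we identify the recursive utilities for which this remains true.

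\medskip

Section \ref{sec:model} sets up the model. Section \ref{sec:ineff} describes the equilibrium and shows that it is inefficient. Section \ref{sec:main} states the main results, and Section \ref{sec:int} discusses them. All proofs are in Section \ref{sec:proofs}.

\section{The model and problem formulation}\label{sec:model}

Fix $\g\in(0,\infty)\setminus\{1\}$, $\a\in(-\infty,1)\setminus\{0\}$, and real discount rates $\rho_1,\dots,\rho_N$. Put
$$
R=1-\g,\qquad \k={R\over\a},\qquad a={\a\over1-\a},\qquad q={\g a\over R}.
$$
These constants satisfy
\begin{equation}\label{const}
\k q={\g\over1-\a}>0,\qquad q-1={\k^{-1}-1\over1-\a},\qquad \k+{R\over\g}(\k-1)={1\over q}.
\end{equation}
In particular, $\g$ lies strictly between $1$ and $1-\a$ if and only if $\k\in(0,1)$, if and only if $q>1$.

\medskip

Let $W$ be a multi-dimensional Brownian motion with its augmented filtration. All processes are progressively measurable. A positive process is \emph{log-bounded} if its logarithm is bounded. We write $z\in{\rm BMO}$ if $\int z\cdot dW$ is a BMO martingale.

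A \emph{market} consists of a horizon $T>0$, a bounded interest rate $\nu$, a bounded market price of risk $\l$, a bounded volatility matrix $\sigma$ with $\sigma\sigma^\top$ uniformly positive definite, and a closed convex set $\cC\ni0$ of permitted portfolio proportions. There may be fewer stocks than Brownian motions. Only the coalition's total investment matters, and we describe it by the exposure $\pi(t)\in\Pi(t):=\sigma(t)^\top\cC$. If agent $i$ consumes at the rate $c_iX$, the common wealth follows
\begin{equation}\label{state}
dX=X\big[(\nu+\pi\cdot\l-C)\,dt+\pi\cdot dW\big],\qquad C=\sum_{i=1}^Nc_i.
\end{equation}
A strategy $(\pi,c)$ is \emph{admissible} if $\pi\in{\rm BMO}$ and the processes $c_1,\dots,c_N$ and $\E_t[(X(T)/X(t))^R]$ are log-bounded. The last requirement is automatic when $\pi$ is bounded. Strategies may depend on the whole path of $W$.

As in \cite{WZ}, the utility of agent $i$ is given by
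\begin{equation}\label{utility}
Y_i(t)=\E_t\Big[\int_t^Tg_i(c_iX,Y_i)\,ds+{X(T)^R\over R}\Big],\qquad
g_i(x,y)={x^\a(Ry)^{1-1/\k}-\rho_iRy\over\a}.
\end{equation}
The case $\k=1$ is the CRRA expected utility. Define
$$
H_i(t,\pi,c,\th_i,Z_i)=\th_i\Big(\nu-C+\pi\cdot\l-{\g\over2}|\pi|^2\Big)+\pi\cdot Z_i
+{c_i^\a\th_i^{1-1/\k}-\rho_i\th_i\over\a}.
$$

\begin{proposition}\label{prop:utility}
For each admissible strategy, the backward stochastic differential equation (BSDE, for short)
\begin{equation}\label{BSDE}
d\th_i=-RH_i(t,\pi,c,\th_i,Z_i)\,dt+Z_i\cdot dW,\qquad \th_i(T)=1,
\end{equation}
has a unique solution with $\th_i$ log-bounded. Moreover, $Z_i\in{\rm BMO}$, and $Y_i=\th_iX^R/R$ solves \eqref{utility}. The BSDE is also uniquely solvable for any log-bounded terminal value, and $\th_i$ is nondecreasing in that value.
\end{proposition}

Write $k_i=\th_i^{1/R}$ for the certainty equivalent of agent $i$ per unit of wealth. The objectives of agent $i$ and of the coalition are
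$$
J_i(t,x;\pi,c)={(k_i(t)x)^R\over R},\qquad J={1\over N}\sum_{i=1}^NJ_i.
$$
The next definition is that of \cite{WZ}, adapted to random coefficients.

\begin{definition}\label{def:eq}
An admissible $(\bar\pi,\bar c)$ is an \emph{EPICS} if, for every $t<T$, every admissible $(\pi,c)$ with $\pi$ bounded, and every sequence $\e\downarrow0$,
$$
\limsup{J(t,1;\pi^\e,c^\e)-J(t,1;\bar\pi,\bar c)\over\e}\les0\quad\hbox{a.s.}
$$
Here $(\pi^\e,c^\e)$ equals $(\pi,c)$ on $[t,t+\e)$ and $(\bar\pi,\bar c)$ on $[t+\e,T]$.
\end{definition}

\begin{definition}
The \emph{efficiency} and the \emph{commitment ratio} of an EPICS are
\begin{align*}
\cD&=\inf\big\{x>0:\hbox{ some admissible $(\pi,c)$ has }J_i(0,x;\pi,c)\ges J_i(0,1;\bar\pi,\bar c)\hbox{ for all }i\big\},\\
\cP&=\inf\big\{x>0:\hbox{ some admissible $(\pi,c)$ has }J(0,x;\pi,c)\ges J(0,1;\bar\pi,\bar c)\big\}.
\end{align*}
\end{definition}

Clearly $\cP\les\cD\les1$. The members would unanimously give up any fraction of their wealth below $1-\cD$ in return for the ability to commit.

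\section{Inefficiency of the equilibrium strategy}\label{sec:ineff}

The \emph{equilibrium BSDE} is the system \eqref{BSDE}, $i=1,\dots,N$, with $(\pi,c)$ replaced by
\begin{equation}\label{feedback}
\bar\pi={\rm Proj}_{\Pi(t)}\Big({\l+\z\over\g}\Big),\qquad \bar c_i=w_im_i,
\end{equation}
where
$$
\th=\sum_j\th_j,\qquad \z={1\over\th}\sum_jZ_j,\qquad w_i={\th_i\over\th},\qquad
m_i=\Big({w_i\over k_i}\Big)^a=w_i^{-q}\th^{-a/R}.
$$
The pair \eqref{feedback} is the unique maximizer of the strictly concave function $\sum_iH_i$ of $(\pi,c)$, and it satisfies $(\bar c_i/k_i)^\a=m_i$. We put $\bar C=\sum_iw_im_i$ and $\bar\rho=\sum_iw_i\rho_i$. The latter is a utility-weighted discount rate, as in Mbodji \cite{Mbodji}.

\begin{theorem}\label{thm:WP}
In every market, the equilibrium BSDE has a unique solution with all $\th_i$ log-bounded and all $Z_i\in{\rm BMO}$. The strategy \eqref{feedback} is the unique EPICS, up to null sets. If $\k\rho_i\les\k\rho_j$, then $\th_i\ges\th_j$.
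\end{theorem}

For constant coefficients and no constraints, \eqref{feedback} is the strategy found in \cite{WZ}.

\begin{proposition}\label{prop:ineff}
In every market, $\cD=1$ if $\rho_1=\dots=\rho_N$, and $\cD<1$ otherwise.
\end{proposition}

\section{The main result}\label{sec:main}

Let $I$ be the set of agents for whom $\k\rho_i$ is smallest. We call them \emph{leaders}, and the others \emph{followers}. The leaders are the most patient agents if $\k>0$ and the least patient if $\k<0$. By Theorem \ref{thm:WP}, they have the largest weights $w_i$. Number the agents so that $\k\rho_1\les\dots\les\k\rho_N$, and set
\begin{equation}\label{delta}
n=|I|,\qquad M={N\over n},\qquad \psi={1-MR\over\g},\qquad \d=(\psi_+)^{\g/R}.
\end{equation}
For distinct rates, $M=N$. Note that $\psi>0$ exactly when $\g>1-1/M$.

\subsection{The exact worst-case efficiency}

\begin{theorem}\label{thm:main}
Fix $\g$, $\a$, and discount rates that are not all equal. Then
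$$
\inf_{\rm markets}\cD=
\begin{cases}
\d,&\k\notin(0,1),\\
0,&\k\in(0,1).
\end{cases}
$$
The infimum is the same over the complete, unconstrained markets with one stock and any prescribed constant market price of risk.
\end{theorem}

The lower bound is a consequence of the following guarantee for the leaders.

\begin{theorem}\label{thm:lower}
Suppose that $\k\notin(0,1)$ and $\psi>0$, or that $M=1$. In any market, let $k_i$ be the certainty equivalents of the EPICS and $\tilde k_i$ those of any admissible strategy. Then
\begin{equation}\label{guarantee}
k_1(t)\ges{\d\over n}\sum_{i\in I}\tilde k_i(t),\qquad t\in[0,T].
\end{equation}
If $\g<1$, the sum may be extended over all $N$ agents.
\end{theorem}

Thus a sole leader fares at least as well as a dictator who owns the fraction $\d$ of the wealth.

\subsection{Comparison with the pre-committed optimum}

\begin{theorem}\label{thm:pre}
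Fix discount rates that are not all equal.

{\rm(i)} For CRRA utility, $\inf_{\rm markets}\cP=\d$.

{\rm(ii)} If $\k\notin(0,1)$, then $\cP\ges\d M^{-1/|R|}$ in every market. Hence $\inf_{\rm markets}\cP>0$ if and only if $\k\notin(0,1)$ and $\g>1-1/M$.
\end{theorem}

\begin{remark}
As in \cite{WZ}, the agents have equal welfare weights and share $\g$ and $\a$, and strategies are specified as proportions of wealth. The uniqueness in Theorem \ref{thm:WP} refers to this class. The markets that approach the infimum in Theorem \ref{thm:main} have long horizons and large movements of the interest rate. In a given market the loss may be much smaller.
\end{remark}

\section{Interpretation and examples}\label{sec:int}

\subsection{The size of the guarantee}

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $\g=0.5$ & $\g=0.8$ & $\g=2$ & $\g=5$\\ \hline
$M=2$ & 0 & 0.316 & 0.444 & 0.480\\ \hline
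$M=3$ & 0 & 0.063 & 0.250 & 0.303\\ \hline
$M=5$ & 0 & 0 & 0.111 & 0.166\\ \hline
\end{tabular}

\medskip
Table 2: Values of $\d$
\end{center}

The constant tends to $e^{1-M}$ as $\g\to1$, and to $1/M$ as $\g\to\infty$. It depends on the discount rates only through the proportion of leaders. Over long enough horizons, an arbitrarily small disagreement can therefore be as costly as a large one.

\subsection{Why the EIS does not enter the constant}

The extremal markets offer a long sequence of bets. In one outcome of each bet, all agents want to consume at once, and they share equally. In the other, consumption is postponed for so long that only the leaders' utilities count in $J$, and then the next bet is offered. Each incarnation of the coalition stakes too much on the first outcome, which counts $N$ times in its objective rather than $n$ times. This distortion moves wealth across states, so its size is governed by risk aversion. Theorem \ref{thm:lower} shows that distortions across dates cannot lower the worst case when $\k\notin(0,1)$.

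\subsection{Collapse with constant coefficients}

By \eqref{feedback}, the consumption shares are proportional to $w_i^{1-q}$. When $\k\in(0,1)$ we have $q>1$, so the agents who count least in $J$ consume most. This is the source of the collapse in Theorem \ref{thm:main}, and it does not need random coefficients.

\begin{proposition}\label{prop:BS}
Let $1-\a<\g<1$ and $N\ges2$. Fix a Black--Scholes market with one stock and no constraints. Then the infimum of $\cD$ over discount rates and horizons is zero.
\end{proposition}

These preferences satisfy assumption (A1) of \cite{WZ}, and the dominating strategies in the proof are deterministic and bounded.

\section{Appendix: Proof of the main results}\label{sec:proofs}

Throughout, $K$ is a positive constant that may change from line to line. If $dy=-A\,dt+z\cdot dW$, we call $\cG[y]:=A$ the \emph{generator} of $y$, and $z$ its \emph{volatility}. We use three standard facts.

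\begin{itemize}
\item[(F1)] If $b\in{\rm BMO}$, the stochastic exponential of $\int b\cdot dW$ is the density process of a probability measure $\Q^b$. The BMO norms of integrands under the two measures are equivalent, with constants depending only on a bound for $\|b\|_{\rm BMO}$ (see \cite[Theorems 2.3 and 3.6]{Kaz}).
\item[(F2)] A scalar BSDE with bounded terminal value and a driver $f(t,z)$ that is continuous in $z$ and satisfies $|f|\les K(1+|z|^2)$ has a bounded solution \cite{Kob}. Its supremum norm and the BMO norm of its volatility are bounded in terms of $K$, $T$, and the terminal bound.
\item[(F3)] Let $F(t,y,z)$ be locally Lipschitz in $y$, uniformly in the other variables, with $|F(t,y,z)-F(t,y,\hat z)|\les K(1+|z|+|\hat z|)|z-\hat z|$. Let $y,\hat y$ be bounded, with BMO volatilities $z,\hat z$. If $\cG[y]\les F(t,y,z)$, $\cG[\hat y]\ges F(t,\hat y,\hat z)$, and $y(T)\les\hat y(T)$, then $y\les\hat y$. This follows by linearization and (F1).
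\end{itemize}

Let $h(\z)=\max_{\pi\in\Pi(t)}\{\pi\cdot(\l+\z)-{\g\over2}|\pi|^2\}$. Its gradient is the maximizer $\bar\pi$ in \eqref{feedback}, which is $\g^{-1}$-Lipschitz in $\z$ and has norm at most $|\l+\z|/\g$. Therefore
\begin{equation}\label{smooth}
h(\z+z)\les h(\z)+\bar\pi\cdot z+{|z|^2\over2\g}\qquad\hbox{for all }z.
\end{equation}

\subsection*{Appendix A: Proof of Proposition \ref{prop:utility}}

Let $G(t)=\E_t[(X(T)/X(t))^R]$, and let $\Q$ have density process proportional to the martingale $GX^R$. For a log-bounded $\th_i=Gu$, It\^o's and Bayes' formulas show that both \eqref{BSDE} and \eqref{utility} are equivalent to
\begin{equation}\label{reduced}
u(t)=\E_t^\Q\Big[u(T)+\k\int_t^T\big(c_i^\a G^{-1/\k}u^{1-1/\k}-\rho_iu\big)ds\Big].
\end{equation}
Suppose that $u(T)$ is replaced by a positive constant, and $c_i^\a G^{-1/\k}$ by a constant $b>0$. Then $x=u^{1/\k}$ solves $x'=b-\rho_ix$ in the time to maturity, and stays positive. Taking the constants to be suitable bounds of the data gives positive deterministic lower and upper barriers. Truncate the driver outside their range. The existence and comparison theorems for Lipschitz equations then give a solution between the barriers. They also give uniqueness and monotonicity among log-bounded solutions. Finally, It\^o's formula for $\th_i^2$, with localization, yields
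$$
\E_\tau\int_\tau^T|Z_i|^2ds\les K+K\E_\tau\int_\tau^T|\pi|^2ds
$$
for every stopping time $\tau$. Hence $Z_i\in{\rm BMO}$. \qed

\subsection*{Appendix B: Proof of Theorem \ref{thm:WP}}

With $y=\log\th$, It\^o's formula turns the equilibrium BSDE into
\begin{equation}\label{tri}
\left\{\begin{aligned}
dy&=-\big[Rh(\z)+\tfrac12|\z|^2+B_0\big]dt+\z\cdot dW,& y(T)&=\log N,\\
dw_i&=-\big[(R\bar\pi+\z)\cdot U_i+B_i\big]dt+U_i\cdot dW,& w_i(T)&=1/N,
\end{aligned}\right.
\end{equation}
where
$$
B_0=R(\nu-\bar C)+\k(\bar C-\bar\rho),\qquad B_i=\k w_i(m_i-\rho_i-\bar C+\bar\rho).
$$
These are locally Lipschitz functions of $(y,w)\in\mathbb R\times(0,\infty)^N$. We seek solutions with $y$ bounded, $w_i$ log-bounded, and BMO volatilities. Since $\sum_{i\ges1}B_i=\k(\bar C-\bar\rho)(1-\sum_iw_i)$, every such solution has $\sum_iw_i=1$, and the two systems are equivalent. The system \eqref{tri} is triangular; see \cite{JZ} for a general theory of such systems. We argue directly.

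\medskip

\textbf{Step 1. A priori bounds.}
Consider a solution on $[t_0,T]$. Let $x=\log(\th_i/\th_j)$, with volatility $z$. Since $m_i=m_je^{-qx}$,
$$
\cG[x]=\k(\rho_j-\rho_i)-rx+b\cdot z,\qquad r=\k m_j{1-e^{-qx}\over x},\qquad
b=R\bar\pi+{Z_i\over2\th_i}+{Z_j\over2\th_j}.
$$
The process $r$, extended continuously at $x=0$, is bounded. It is nonnegative because $\k q>0$. By (F1),
$$
x(t)=\k(\rho_j-\rho_i)\,\E_t^{\Q^b}\int_t^Te^{-\int_t^sr}\,ds.
$$
This proves the ordering in the theorem. It also gives $|x|\les|\k(\rho_j-\rho_i)|T$, so $w_i\ges1/K$ with $K$ independent of $t_0$.

Next let $x=ay/R$. Its generator is the sum of a uniformly bounded term, a linear term in its volatility with a BMO coefficient, and $\bar C=e^{-x}\sum_iw_i^{1-q}$. Remove the linear term by (F1). Since $\bar C\ges0$, we get $x\ges-K$. Then $\bar C\les K$, and so $x\les K$. Thus $(y,w)$ stays in a compact box that is independent of $t_0$.

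\medskip

\textbf{Step 2. Existence and uniqueness.}
Fix a compact box in $\mathbb R\times(0,\infty)^N$ and terminal values in it at a time $t_1$. Modify $B=(B_0,\dots,B_N)$ outside a slightly larger box, so that it is bounded and Lipschitz. On $[t_1-\e,t_1]$, insert a given bounded process into $B$. Solve the first equation of \eqref{tri} by (F2), and then the linear equations for $w_i$ by (F1). The BMO norms of $\z$ and $U_i$ are bounded independently of the input and of $\e\les1$.

Take two inputs at uniform distance $r$, and write $\Delta$ for the difference of the outputs. After linearization, $\Delta y+\int\Delta B_0\,dt$ is a martingale under some $\Q^b$ with $\|b\|_{\rm BMO}\les K$. Hence
$$
\|\Delta y\|_\infty+\|\Delta\z\|_{\rm BMO}\les K\e r.
$$
Under another such measure, $\Delta w_i$ has generator $\Delta B_i+(R\Delta\bar\pi+\Delta\z)\cdot U_i$. The Cauchy--Schwarz inequality gives $\|\Delta w_i\|_\infty\les K\e r$. So the map is a contraction for small $\e$. By comparison, its fixed point stays within $K\e$ of the box, where $B$ is unmodified. The step $\e$ depends only on the box and the data, so Step 1 lets us continue the solution to $[0,T]$. The same contraction, for a box containing two given solutions, proves uniqueness.

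The process $\th_1X^R\exp\{\k\int(m_1-\rho_1)dt\}$ is a multiple of the stochastic exponential of a BMO martingale. It is thus a martingale, and $\E_t[(X(T)/X(t))^R]$ is log-bounded. Hence \eqref{feedback} is admissible.

\medskip

\textbf{Step 3. Characterization of the EPICS.}
Let $(\bar\pi,\bar c)$ now be any admissible strategy, with solutions $(\th_i,Z_i)$ of \eqref{BSDE}. For a deviation as in Definition \ref{def:eq}, let $\th_i^\e$ be the perturbed solutions, $\Q=\Q^{R\pi}$, and
$$
\cH(s)=\sum_i\big[H_i(s,\pi,c,\th_i,Z_i)-H_i(s,\bar\pi,\bar c,\th_i,Z_i)\big].
$$
Under $\Q$, the equation for $\th_i^\e$ on $[t,t+\e]$ has bounded coefficients and no $Z$-term. As in Appendix A, $\th_i^\e$ is log-bounded uniformly in $\e$, and so $\th_i^\e(s)=\E_s^\Q[\th_i(t+\e)]+O(\e)$. For $s\in[t,t+\e]$, it follows that
$$
\E_t^\Q|\th_i^\e(s)-\th_i(s)|\les K\e+2\,\E_t^\Q\sup_{[t,t+\e]}|\th_i-\th_i(t)|,
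$$
which tends to zero a.s.\ along any sequence $\e\downarrow0$. Subtracting the two sets of BSDEs gives
$$
N\big[J(t,1;\pi^\e,c^\e)-J(t,1;\bar\pi,\bar c)\big]=\E_t^\Q\int_t^{t+\e}\cH(s)\,ds+o(\e).
$$
If \eqref{feedback} holds, then $\cH\les0$, and the strategy is an EPICS.

For the converse we use Lebesgue differentiation, as in \cite{HJZ}. By (F1), $s\mapsto\cH(s)$ is integrable with values in $L^1(\Q)$. For a.e.\ $t$, therefore, $\e^{-1}\E_t^\Q\int_t^{t+\e}\cH\,ds\to\cH(t)$ in $L^1(\Q)$, and a.s.\ along a sequence. So an EPICS has $\cH\les0$ a.e. Apply this to the deviations $(\sigma^\top p,c)$, with constants $(p,c)$ in a countable dense subset of $\cC\times(0,\infty)^N$. We find that $(\bar\pi,\bar c)$ maximizes $\sum_iH_i$ a.e. Hence it satisfies \eqref{feedback}, and Step 2 gives uniqueness. \qed

\subsection*{Appendix C: Proof of Theorem \ref{thm:lower}}

From now on, $\th_i,k_i,w_i,m_i$ refer to the EPICS. We construct a subsolution and a supersolution for the one-agent driver
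$$
F(t,y,z)=F_0(t,z)+{e^{-ay}\over a},\qquad F_0(t,z)=\nu-{\rho_1\over\a}+h(Rz)+{R\over2}|z|^2.
$$

\textbf{Step 1. Every strategy gives a subsolution.}
Let $(\pi,c)$ be admissible, and let $z_i$ be the volatility of $\log\tilde k_i$. By \eqref{BSDE},
$$
\cG[\log\tilde k_i]=\nu-C+\pi\cdot(\l+Rz_i)-{\g\over2}|\pi|^2+{R\over2}|z_i|^2+{(c_i/\tilde k_i)^\a-\rho_i\over\a}.
$$
Put $y=\log\sum_I\tilde k_i$, $p_i=\tilde k_ie^{-y}$, and $z=\sum_Ip_iz_i$. Then $y$ has volatility $z$, and
\begin{align*}
\cG[y]={}&\nu-C+\pi\cdot(\l+Rz)-{\g\over2}|\pi|^2+{R\over2}|z|^2\\
&-{\g\over2}\sum_Ip_i|z_i-z|^2+\sum_Ip_i{(c_i/\tilde k_i)^\a-\rho_i\over\a}.
\end{align*}
The function $x^\a/\a$ is increasing and concave. Therefore
$$
\sum_Ip_i{(c_i/\tilde k_i)^\a\over\a}-C\les{(Ce^{-y})^\a\over\a}-C\les{e^{-ay}\over a}.
$$
Thus $\cG[y]\les F(t,y,z)$ and $y(T)\les\log N$. If $R>0$, then $\rho_i/\a\ges\rho_1/\a$ for every $i$, and the same conclusion holds with the sums taken over all agents.

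\medskip

\textbf{Step 2. The hedging inequality.}
We say that a log-bounded process $\f$, with volatility $Z_\f\in{\rm BMO}$, has \emph{source} $f_\f$ if
$$
\cG[\f]=R\Big[\f\Big(\nu-\bar C+\bar\pi\cdot\l-{\g\over2}|\bar\pi|^2\Big)+\bar\pi\cdot Z_\f+f_\f\Big].
$$
Sources depend linearly on $\f$. The source of $\th_i$ is $\th_i(m_i-\rho_i)/\a$, and $f_\th=\th(\bar C-\bar\rho)/\a$. Writing $\z_\f=Z_\f/\f$, we have
$$
\cG[R^{-1}\log\f]=\nu-\bar C+\bar\pi\cdot(\l+\z_\f)-{\g\over2}|\bar\pi|^2+{|\z_\f|^2\over2R}+{f_\f\over\f}.
$$
Let $\hat y=R^{-1}\log(\th^R\f^\g)+{\rm const}$, with volatility $\hat z$, and put $b=\g(\z_\f-\z)$. Since $R+\g=1$,
$$
R\hat z=\z+b,\qquad R|\z|^2+\g|\z_\f|^2=|\z+b|^2+{R\over\g}|b|^2.
$$
Consequently, by \eqref{smooth},
\begin{align}
\cG[\hat y]&=\nu+h(\z)+\bar\pi\cdot b+{|b|^2\over2\g}+{R\over2}|\hat z|^2-\bar C+R{f_\th\over\th}+\g{f_\f\over\f}\notag\\
&\ges F_0(t,\hat z)+S,\qquad\hbox{where }S={\rho_1\over\a}-\bar C+R{f_\th\over\th}+\g{f_\f\over\f}.\label{hedge}
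\end{align}

\textbf{Step 3. The choice of $\f$.}
By Theorem \ref{thm:WP}, the leaders have the same $\th_i$, and their total weight $w=nw_1$ lies in $[1/M,1]$. Since $\psi>0$, we have $w-R\ges1/M-R>0$. Set
$$
g={w-R\over\g},\qquad \eta={w\over g},\qquad \f=\th g={n\th_1-R\th\over\g}.
$$
Choose the constant in $\hat y$ so that
\begin{equation}\label{yhat}
e^{\hat y}={nk_1\over\d}\Big({g^\g\over w}\Big)^{1/R}.
\end{equation}
At time $T$ we have $w=1/M$ and $g=\psi/M$, so $\hat y(T)=\log N$. Since $w=1+\g(g-1)$, Bernoulli's inequality gives $g^\g\les w$ for $\g<1$ and $g^\g\ges w$ for $\g>1$. In both cases,
\begin{equation}\label{top}
e^{\hat y}\les nk_1/\d.
\end{equation}
Using $1-\eta=-R(1-w)/(w-R)$, we compute
\begin{align}
S&={\rho_1\over\a}-\bar C+{\eta(m_1-\rho_1)+(1-\eta)(\bar C-\bar\rho)\over\a}\notag\\
&={1-w\over w-R}\,\k(\bar\rho-\rho_1)+{\eta m_1+(1-\a-\eta)\bar C\over\a}.\label{S}
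\end{align}
The first term is nonnegative by the definition of the leaders. To treat the second, put
$$
\ell(x)={x^q-1\over q},\qquad b_j={w_1\over w_j}\ges1,\qquad L=\sum_{j=1}^Nw_j\ell(b_j)\ges0.
$$
Then $\bar C=m_1(1+qL)$. Also $m_1=(w/(nk_1))^a$ and $\d^a=\psi^q$, so \eqref{yhat} gives $e^{-a\hat y}=m_1(\eta\psi)^q$. Substituting into \eqref{S}, we obtain
\begin{equation}\label{gap}
S-{e^{-a\hat y}\over a}\ges-{\g m_1\over R}\Big[\Big({\eta\over1-\a}-1\Big)L+\ell(\eta\psi)\Big].
\end{equation}

\textbf{Step 4. The consumption inequality.}
We show that the right-hand side of \eqref{gap} is nonnegative. If $M=1$, then $L=0$ and $\eta\psi=1$, so it vanishes. Otherwise $q\les1$, and $\ell$ is concave. We have
$$
{1\over R}\Big({1\over1-\a}-{1\over\g}\Big)={q-1\over\g}\les0,\qquad {1\over R}\Big({\eta\over\g}-1\Big)={1\over w-R}.
$$
It is therefore enough to prove
\begin{equation}\label{key}
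{L\over w-R}+{\ell(\eta\psi)\over R}\les0.
\end{equation}
Since $\sum_jw_j(b_j-1)=Mw-1$,
\begin{equation}\label{ident}
\eta\psi={w(1-MR)\over w-R}=1-{R\over w-R}\sum_jw_j(b_j-1).
\end{equation}
If $R>0$, apply $\ell(x)\les x-1$ to both terms of \eqref{key}. The two upper bounds cancel by \eqref{ident}. If $R<0$, the numbers $t_j=-Rw_j/(w-R)$ are positive and have sum less than one. By \eqref{ident}, $\eta\psi$ is a convex combination of $1$ and the $b_j$, with weight $t_j$ on $b_j$. Concavity gives $\ell(\eta\psi)\ges-RL/(w-R)$, which is \eqref{key}.

We have shown that $\cG[\hat y]\ges F(t,\hat y,\hat z)$. By Step 1 and (F3), $y\les\hat y$. Together with \eqref{top}, this proves the theorem. \qed

\subsection*{Appendix D: Proof of Theorem \ref{thm:main}}

Suppose that a strategy with initial wealth $x$ gives every agent at least the equilibrium utility. Then $x\tilde k_i(0)\ges k_1(0)$ for all $i\in I$. Under the hypotheses of Theorem \ref{thm:lower}, this forces $x\ges\d$, so $\cD\ges\d$. In the remaining cases the asserted lower bound is zero. We turn to the upper bounds.

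Fix a constant $\l$. A \emph{test market} has one Brownian motion, $\Pi=\mathbb R$, this value of $\l$, and an arbitrary horizon and bounded interest rate. Put $A=\nu+\l^2/(2\g)$. A star denotes the quantities given by Theorem \ref{thm:WP} for agent $i$ alone. Define the \emph{state}
$$
\xi=(v_1,\dots,v_N,v_1^*,\dots,v_N^*)\in\cO:=(0,\infty)^{2N},\qquad v_i=\th_i\th^{R/\g},\qquad v_i^*=(\th_i^*)^{1/\g}.
$$
Then
$$
w_i={v_i\over\sum_jv_j},\qquad m_i=v_i^{-q},\qquad m_i^*=(v_i^*)^{-q},\qquad {k_i\over k_i^*}=w_i\Big({v_i\over v_i^*}\Big)^{\g/R}.
$$
Since $\g\bar\pi=\l+\z$, the quadratic terms cancel in It\^o's formula for $v_i$, and
\begin{equation}\label{xi}
d\xi=-\Big[{R\over\g}A\xi+\Phi(\xi)+\Psi(\xi)\Big]dt+Z_\xi\,d\widetilde W,\qquad \widetilde W(t)=W(t)-{R\l\over\g}t.
\end{equation}
The components of the two vector fields are
\begin{align*}
\Phi_i&=-\k v_i\Big(\rho_i+{R\over\g}\bar\rho\Big),&\Phi_i^*&=-{\k\rho_i\over\g}v_i^*,\\
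\Psi_i&=v_i\Big(\k m_i+{R\over\g}(\k-1)\bar C\Big),&\Psi_i^*&={m_i^*\over q}v_i^*.
\end{align*}
Both are smooth on $\cO$. The field $\Phi$ is homogeneous of degree $1$, and $\Psi$ of degree $1-q$.

\medskip

\textbf{Step 1. Separate accounts.}
We claim that, in a test market,
\begin{equation}\label{sep}
\cD\les E(\xi(0)),\qquad E(\xi):=\sum_iw_i\Big({v_i\over v_i^*}\Big)^{\g/R}.
\end{equation}
Give agent $i$ an account $X^i$ with initial value $k_i(0)/k_i^*(0)$, managed by the one-agent strategy. Its consumption proportion is $m_i^*$, and its exposure $\pi^i$ is $\l/\g$ plus the volatility of $\log v_i^*$. By \eqref{state} and \eqref{xi}, the process $\log(X^i/v_i^*)-\l W/\g$ has zero volatility and bounded drift. So all the ratios $X^i/X^j$ are log-bounded.

It follows that $X=\sum_iX^i$ is the wealth of the admissible strategy $\pi=\sum_i\pi^iX^i/X$, $c_i=m_i^*X^i/X$. For this strategy, $\th_i^*(X^i/X)^R$ solves \eqref{BSDE} with terminal value $(X^i(T)/X(T))^R$. Since $X^i(T)\les X(T)$, the monotonicity in Proposition \ref{prop:utility} gives
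$$
J_i(0,X(0);\pi,c)\ges{(k_i^*(0)X^i(0))^R\over R}=J_i(0,1;\bar\pi,\bar c).
$$
As $X(0)=E(\xi(0))$, this proves \eqref{sep}.

\medskip

\textbf{Step 2. The two flows.}
The flow $\xi'=\Phi(\xi)$ for a time $\tau$ multiplies $\th_i$ and $\th_i^*$ by $e^{-\k\rho_i\tau}$. In particular, it exists in $\cO$ for all times.

For the flow $\xi'=\Psi(\xi)$, put $u_i=v_i^q$, $u_i^*=(v_i^*)^q$, and $\beta=\k q>0$. By \eqref{const},
$$
u_i'=\beta+(1-\beta)\sum_jw_j{u_i\over u_j},\qquad (u_i^*)'=1,\qquad
\Big({u_i\over u_j}\Big)'={\beta\over u_j}\Big(1-{u_i\over u_j}\Big).
$$
The ratios move monotonically toward $1$, so each $u_i$ grows at most linearly. The smallest $u_i$ has derivative at least $\min(\beta,1)$. Hence the flow exists in $\cO$ for all positive times, and $\int_0^\infty d\tau/u_j=\infty$. It follows that $u_i/u_j\to1$ and $u_i'\to1$. Thus, from any starting point,
\begin{equation}\label{S1}
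\tau^{-1/q}\xi(\tau)\longrightarrow\one:=(1,\dots,1)\qquad\hbox{as }\tau\to\infty.
\end{equation}

\textbf{Step 3. A convex cone of attainable states.}
For $T>0$, let $\cA(T)$ be the set of limits in $\cO$ of initial states $\xi(0)$ of test markets whose horizons converge to $T$. It is nonempty, and $\{(T,\xi):\xi\in\cA(T)\}$ is closed in $(0,\infty)\times\cO$.

Given a test market, we may place before it a period of length $\tau$ with constant $A$, and drive the old market by $W(\tau+\cdot)-W(\tau)$. By uniqueness, the new initial state is obtained from the old one by solving
$$
\xi'={R\over\g}A\xi+\Phi(\xi)+\Psi(\xi)
$$
for the time $\tau$. We combine this with the continuous dependence of solutions of ODEs.

(a) \emph{The set $\cA(T)$ is a cone.} For $b>0$, take $A=\g\log b/(R\tau)$ and let $\tau\downarrow0$. In the limit, the state is multiplied by $b$.

(b) \emph{The set $\cA(T)$ is convex.} Take two test markets with horizons near $T$. Lengthen the shorter one by an initial period with $A=0$, so that the horizons agree. As both horizons tend to $T$, this does not affect the limiting states. Let $\xi^1,\xi^2$ be the two initial states. Form a market with $A=0$ on $[0,\e]$, which continues as the first market if $\widetilde W(\e)>0$ and as the second otherwise. Then $\xi(\e)$ equals $\xi^1$ or $\xi^2$, each with probability $1/2$ under the measure $\widetilde{\mathbb P}$ that makes $\widetilde W$ a Brownian motion. Truncate $\Phi+\Psi$ outside a neighborhood of the segment $[\xi^1,\xi^2]$. The solution of the truncated equation \eqref{xi} is within $K\e$ of $\widetilde\E_t[\xi(\e)]$, which lies on the segment. For small $\e$ it is therefore the true solution. Thus $\xi(0)\to(\xi^1+\xi^2)/2$, and (a) gives convexity.

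(c) \emph{The $\Phi$-flow for a time $\tau$ maps $\cA(T)$ into $\cA(T+\tau)$, and the $\Psi$-flow maps $\cA(T)$ into itself.} Multiply a state by $b$, add a period with $A=0$, and divide by $b$. By homogeneity, the result is given by the flow of $\Phi+b^{-q}\Psi$. For the first claim, use a period of length $\tau$ and let $b^{-q}\to0$. For the second, use a period of length $\tau b^q$ and let $b^{-q}\to\infty$.

By (a), (c), and \eqref{S1}, we have $\one\in\cA(T)$ for every $T>0$. Let $\cK$ be the closure in $[0,\infty)^{2N}$ of the set of states that belong to $\cA(T)$ for all sufficiently large $T$. Then $\cK$ is a closed convex cone containing $\one$, and $\cK\cap\cO$ is invariant under both forward flows. Let $\cD_*$ be the infimum of $\cD$ over test markets. By \eqref{sep} and continuity, $\cD_*\les E$ on $\cK\cap\cO$.

\medskip

\textbf{Step 4. Long delays and repeated bets.}
Let $\Lambda(x,x^*)$ be the point with $(v_i,v_i^*)=(x,x^*)$ for the leaders and $(v_i,v_i^*)=(0,0)$ for the followers. Suppose that $\xi\in\cK\cap\cO$ has the same coordinates for all leaders, whose total weight is $w$. Apply the $\Phi$-flow for a time $\tau$, multiply by $e^{\k\rho_1\tau/\g}$, and let $\tau\to\infty$. The leaders' $\th_i$ and $\th_i^*$ are unchanged, while those of the followers tend to zero. So $\th$ is replaced by $w\th$, and
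\begin{equation}\label{delay}
\Lambda(v_1w^{R/\g},v_1^*)\in\cK.
\end{equation}
Define
$$
r_*=\inf\big\{x^{\g/R}:x>0,\ \Lambda(x,1)\in\cK\big\}.
$$
Since $E(\Lambda(x,1)+\e\one)\to x^{\g/R}$ as $\e\downarrow0$, we have $\cD_*\les r_*$.

Starting from the origin, alternately add $\one$ and apply \eqref{delay}. This gives $\Lambda(x_j,j)\in\cK$ for all $j$, where
$$
x_0=0,\qquad x_{j+1}=f(x_j),\qquad f(x)=(x+1)\Big({x+1\over x+M}\Big)^{R/\g}.
$$
As $x\to\infty$, we have $f(x)-x\to1-(M-1)R/\g=\psi$. If $R<0$, then $f(x)\ges x+1$, so $x_j\to\infty$ and $x_j/j\to\psi$. If $R>0$, fix $b>\psi_+$. We have $f(x)\les x+b$ for large $x$, and $f$ is bounded on bounded sets. Hence $x_j\les K+jb$. In both cases, $r_*\les\inf_{j\ges1}(x_j/j)^{\g/R}\les\d$. This completes the proof for $\k\notin(0,1)$.

\medskip

\textbf{Step 5. The case $\k\in(0,1)$.}
Now $q>1$. Suppose that $r_*>0$. Since $\cK$ is closed, $\Lambda(x,1)\in\cK$ for $x=r_*^{R/\g}$. Run the $\Psi$-flow from $\Lambda(x,1)+\e\one$. The leaders keep equal coordinates, and so do the followers. By \eqref{delay},
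$$
r:=w(v_1/v_1^*)^{\g/R}\ges r_*
$$
along the flow, and $r(0)\to r_*$ as $\e\downarrow0$. Let $p=1-w$, so that $\bar C=m_1+p(m_N-m_1)$. The definition of $\Psi$ and \eqref{const} give
\begin{align}
p'&=\k p(1-p)(m_N-m_1),\qquad {m_N\over m_1}=\Big({(M-1)(1-p)\over p}\Big)^q,\label{p}\\
(\log v_1)'&={m_1\over q}-{R\over\g}\Big(1-{1\over\k}\Big)(\log w)',\label{v1}\\
(\log r)'&={m_1-m_1^*\over a}+{(\log w)'\over\k}.\label{r}
\end{align}
By Step 2, $p$ increases from $p(0)=O(\e)$ to $1-1/M$. Fix a small $p_0>0$, take $\e$ so small that $p(0)<p_0$, and stop at the time $\tau$ when $p=p_0$. The constants below do not depend on $\e$ or $p_0$. By \eqref{p},
$$
\int_0^\tau m_1\,ds\les K\int_0^{p_0}p^{q-1}dp\les Kp_0^q.
$$
By \eqref{v1}, $v_1$ then stays within a constant factor of $x$. So $m_1\ges1/K$ and $\tau\les Kp_0^q$. Also $m_1^*\les1$, since $u_1^*$ increases from $(1+\e)^q$. Integrating \eqref{r} and letting $\e\downarrow0$, we obtain
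$$
0\les Kp_0^q+\k^{-1}\log(1-p_0).
$$
This is false for small $p_0$, since $q>1$ and $\k>0$. Hence $\cD_*=r_*=0$. \qed

\subsection*{Appendix E: Proof of Theorem \ref{thm:pre}}

Since $\cP\les\cD$, the upper bounds follow from Theorem \ref{thm:main}. For the lower bounds we may assume $\psi>0$. Let $\tilde\th_i=\tilde k_i^R$ belong to any admissible strategy.

\medskip

(i) Here $\a=R$, $a=R/\g$, and $\bar c_i=\th^{-1/\g}$. Put $\om_i(t)=e^{-(\rho_i-\rho_1)t}\in(0,1]$ and $\Omega=\sum_i\om_i^{1/\g}$. We first note that
\begin{equation}\label{om}
{1\over R}\Big(\sum_i\om_i-NR-\g\psi\Omega\Big)={1\over R}\sum_{j\notin I}\big(\om_j-(1-MR)\om_j^{1/\g}\big)\ges0.
\end{equation}
Indeed, $\om_j^{1/\g}\les\om_j$ and $0<1-MR<1$ if $R>0$, while $\om_j^{1/\g}\ges\om_j$ and $1-MR>1$ if $R<0$.

Let $y=\log\d+R^{-1}\log\sum_i\om_i\tilde\th_i$, with volatility $z$. By \eqref{BSDE} and maximization over $\pi$ and each $c_i$,
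$$
\cG[y]\les F_0(t,z)+\sum_i\Big({\om_i(\d c_ie^{-y})^R\over R}-c_i\Big)\les F_0(t,z)+\psi\Omega{e^{-ay}\over a}.
$$
Next, redefine $w=\sum_i\om_iw_i\in[1/M,1]$. Put $\f=\th(w-R)/\g$ and $\hat y=R^{-1}\log(\th^R\f^\g)$. The source of $\om_i\th_i$ is $\om_i\th_i(m_i-\rho_1)/R$. So the term $S$ in \eqref{hedge} is
$$
S={1-w\over w-R}(\bar\rho-\rho_1)+{\sum_i\om_i-NR\over R}\,e^{-a\hat y}\ges\psi\Omega{e^{-a\hat y}\over a},
$$
by \eqref{om}. At time $T$, \eqref{om} and the power mean inequality give
$$
e^{\hat y}=N\Big({\sum_i\om_i-NR\over\g}\Big)^{\g/R}\ges\d N\Omega^{\g/R}\ges\d\Big(\sum_i\om_i\Big)^{1/R}=e^y.
$$
By (F3), $y(0)\les\hat y(0)=R^{-1}\log\th(0)$. This says that $J(0,\d;\pi,c)\les J(0,1;\bar\pi,\bar c)$. Hence $\cP\ges\d$.

\medskip

(ii) We use Theorem \ref{thm:lower}, Jensen's inequality, and $\th/M\les n\th_1\les\th$. If $R>0$, then
$$
\sum_i\tilde\th_i\les N\Big({k_1\over M\d}\Big)^R\les M\d^{-R}\th.
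$$
If $R<0$, then
$$
\sum_i\tilde\th_i\ges\sum_I\tilde\th_i\ges n\Big({k_1\over\d}\Big)^R\ges M^{-1}\d^{-R}\th.
$$
In either case, $J(0,\d M^{-1/|R|};\pi,c)\les J(0,1;\bar\pi,\bar c)$. \qed

\subsection*{Appendix F: Proof of Propositions \ref{prop:ineff} and \ref{prop:BS}}

\emph{Proof of Proposition \ref{prop:ineff}.}
For equal rates, Theorem \ref{thm:lower} gives $\cD\ges\d=1$. Suppose that $\rho_i\ne\rho_j$. We compare utility gradients, as in \cite{DGS}. Keep $\bar\pi$, and replace $\bar c_l$ by $\bar c_l+\e b_l$, where the $b_l$ are bounded and $\sum_lb_l=0$. For small $\e$ this strategy is admissible, and its wealth process is unchanged. Differentiating \eqref{reduced} in $\e$, we find that the derivative of $J_l(0,1;\cdot)$ at $\e=0$ is
$$
\mathcal L_l(b_l)=\E\int_0^T\Gamma_l\,\th X^Rb_l\,dt,\qquad \Gamma_l(t)=\exp\int_0^t\big[(\k-1)m_l-\k\rho_l\big]ds.
$$
The derivative of $\log(\Gamma_i/\Gamma_j)$ is continuous, and equals $\k(\rho_j-\rho_i)\ne0$ at $T$. So $\mathcal L_i$ and $\mathcal L_j$ are linearly independent. Choose a bounded $b$ with $\mathcal L_i(b)>0>\mathcal L_j(b)$. Take $b_j=-b$, $b_i=b-(N-2)r$, and $b_l=r$ for the other agents, where $r>0$ is small. All $N$ derivatives are positive, so every agent strictly gains for small $\e$. They still gain with slightly less initial wealth, and thus $\cD<1$. \qed

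\bigskip

\noindent\emph{Proof of Proposition \ref{prop:BS}.}
Here $a,R,\k>0$ and $q>1$. Take $\rho_1=\a A$ and $\rho_2=\dots=\rho_N=\rho_1+\Delta$, with $\Delta$ large. All coefficients are deterministic functions of the time to maturity $\tau$. Put $b=\th_1/\th_N\ges1$ and $p=1-w_1=(N-1)/(b+N-1)$. The equilibrium equations give
$$
(\log b)'=\k\big[\Delta-m_1(b^q-1)\big],\qquad (\log k_1)'={m_1\over a}-pm_1(b^q-1).
$$
Since $(\log w_1)'=p(\log b)'$, it follows that
\begin{equation}\label{k1}
\log k_1(\tau)=\int_0^\tau{m_1\over a}\,ds+{\log(Nw_1(\tau))\over\k}-\Delta\int_0^\tau p\,ds.
\end{equation}
The one-agent equation is $((k_i^*)^a)'=1-(\rho_i-\rho_1)(k_i^*)^a/(1-\a)$. Hence $k_1^*\ges1$, and $(k_N^*)^a\ges(1-\a)/\Delta$ for large $\Delta$. Also $(k_1^a)'\les1$, so $k_1^a\les1+\tau$.

Fix $0<\e<e^{-2(N-1)/\k}$, and let $T\les\infty$ be the first $\tau$ at which $k_1=\e$. Constants may depend on $\e$, but not on $\Delta$. On $[0,T\wedge1]$ we have $N^{-a}/2\les m_1\les\e^{-a}$. The equation for $b$ then gives $b^q\les1+2N^a\Delta$, so $p\ges\Delta^{-1/q}/K$. By \eqref{k1},
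$$
\log\e\les K-\Delta^{1-1/q}(T\wedge1)/K.
$$
Thus $T<1$ for large $\Delta$. We take $T$ as the horizon.

Whenever $\tau\les T$ and $b^q\les\Delta\e^a/2$, we have $(\log b)'\ges\k\Delta/2$. Until $b^q$ first reaches this level, therefore, $\Delta\int p\,ds\les2(N-1)/\k$, and \eqref{k1} gives $k_1>\e$. So the level is reached before $T$, and $b^q$ stays above it until $T$. Consequently, at $\tau=T$,
$$
{k_1\over k_1^*}\les\e,\qquad {k_N\over k_N^*}={\e b^{-1/R}\over k_N^*}\les K\Delta^{{1\over a}-{1\over a\g}}.
$$
The last bound tends to zero, since $\g<1$. By \eqref{sep}, $\cD\les2\e$ for large $\Delta$. \qed

\end{document}
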